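# THE LARGEST PRICE OF BIAS REDUCTION IN SINGULAR PROBLEMS WITH AN ATTAINABLE HÖLDER RATE

Claude

*Autonomous unpublished manuscript*

Liu and Brown showed that, in a singular problem with Hölderian modulus, negligible bias at the modulus rate is incompatible with bounded variance. We determine how far this can be strengthened for real functionals of i.i.d. samples whose modulus rate $n^{-\alpha}$, $0<\alpha<1/2$, is attainable. Suppose the bias is to be lowered to $(Kn)^{-\alpha}$ on a Hellinger ball of radius $t/\sqrt n$, where $n\to\infty$ and $K$ is large and fixed. Their argument shows that the mean squared error grows by a factor of at least $cK^{1-2\alpha}$. We prove that a factor $\exp(CK\log K)$ suffices in every such problem, and construct one that needs $\exp(cK\log K)$. In that problem the reduction is impossible over the whole family, whatever the variance. For dominated families in which the convex hulls of the level sets are separated at the same rate, the worst factors are $\exp(\sqrt K\log K)$ on the ball and $\exp(K)$ on the whole family, up to constants in the exponents.

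*Key words and phrases.* Bias–variance trade-off, Hellinger distance, singular problems, U-statistics, polynomial approximation.

## 1. Introduction

When an estimator converges at rate $n^{-\alpha}$, its bias can be brought down to order $(Kn)^{-\alpha}$ by collecting $K$ times as many observations. One may try instead to keep the sample and pay in variance. Liu and Brown [14] proved that in singular problems with $\alpha<1/2$ this payment cannot stay bounded as $K$ grows. Their argument gives a polynomial lower bound. For a density at a point, an undersmoothed kernel estimator attains it.

That example does not say how bad other singular problems can be. We therefore ask: "*Can bias always be exchanged for variance, and what is the worst rate of exchange?*"

We answer this for real functionals with a Hölderian modulus whose rate is attainable. On the shrinking Hellinger balls used in [14], the exchange is always possible. The reason is a finite sample theorem that makes no assumption on the model: near a given distribution, $n$ observations can nearly reproduce the expectation of any bounded statistic of $Kn$ observations. Over the whole family the exchange can be impossible. It becomes possible again under a testing condition of the kind used by Donoho and Liu [5].

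The table gives the order of the *logarithm* of the factor by which the mean squared error must grow. In the first two rows, each finite entry is an upper bound for all problems in the class, and each entry is attained by an example. The last two rows are particular problems.

| Problem | Ball of radius $t/\sqrt n$ | Whole family |
|---|---|---|
| Worst case with attainable rate | $K\log K$ | $\infty$ |
| Worst case with separated level sets | $K^{1/2}\log K$ | $K$ |
| Symmetric normal mixture, $0\le\mu\le1$ | $K^{1/4}\log K$ | $K^{1/3}$ |
| Mode of a strongly concave density | $K^{1/5}\log K$ | not determined |

Sections 2 and 3 treat the first two rows. Section 4 contains the last two and a comparison with earlier work. The proofs are in Section 5.

## 2. General singular problems

Let $X_1,\dots,X_n$ be i.i.d. from $F\in\mathbf F$, and let $T:\mathbf F\to\mathbf R$. Write $H^2(F,G)=\int(\sqrt{dF}-\sqrt{dG})^2$. Fix $F_0\in\mathbf F$ and $t>0$, and put
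$$b(\varepsilon)=\sup\{|T(F)-T(F_0)|:F\in\mathbf F,\ H(F,F_0)\le\varepsilon\},$$
$$\mathbf B_n=\{F\in\mathbf F:H(F,F_0)\le t/\sqrt n\}.$$
Let $l_M$ denote truncation to $[-M,M]$. Positive constants $c,C$ may change from line to line. They may depend on the problem, on $F_0$ and on $t$, but not on $n$ or $K$.

**DEFINITION 2.1** (Exponent). Let $0<\alpha<1/2$. The problem has *exponent $\alpha$ at $F_0$* if $b(\varepsilon)\asymp\varepsilon^{2\alpha}$ as $\varepsilon\to0$, and there are estimators $T_n^0$ and a constant $A$ with
$$\sup_{F\in\mathbf F}E_F(T_n^0-T(F))^2\le A^2n^{-2\alpha}\quad\text{for all }n.\tag{2.1}$$

Thus $F_0$ is a singular point in the sense of [14], and the modulus rate is attainable.

**DEFINITION 2.2** (Price). For $K\ge1$, the *local price* is
$$V_t(K)=\limsup_{n\to\infty}\ \inf_{T_n}\ \sup_{F\in\mathbf B_n}n^{2\alpha}E_F(T_n-T(F))^2,$$
where the infimum is over estimators satisfying
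$$\sup_{F\in\mathbf B_n}|E_FT_n-T(F)|\le(Kn)^{-\alpha}.\tag{2.2}$$
The *global price* $V_\infty(K)$ is defined with $\mathbf F$ in place of $\mathbf B_n$ in both displays. An empty infimum is $\infty$.

**NOTE 1.** The estimators may depend on $F_0$, $t$ and $K$. Randomization does not change the price, because averaging over it preserves the bias and does not increase the risk. All our lower bounds also hold with $\liminf$ in place of $\limsup$.

**NOTE 2.** Apply the Cauchy–Schwarz inequality of [14], display (5.1), to $F_0$ and a nearly extremal distribution at distance at most $C/\sqrt{Kn}$. This gives $V_t(K)\ge cK^{1-2\alpha}$ for large $K$, the polynomial bound mentioned above.

### 2.1. Finite sample imitation

**THEOREM 1.** *Let $F_0$ be a probability measure on any measurable space. Let $n,K$ be positive integers, and let $S$ be a statistic of $N=Kn$ observations with $|S|\le1$. Let $\rho>0$ and $0<\delta<1$, and suppose that*
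$$J=\lceil19N\rho^2+\log_2(1/\delta)\rceil\le n.$$
*Then there is a statistic $S'$ of $n$ observations such that, for every probability measure $F$ with $H(F,F_0)\le\rho$,*
$$|E_FS'-E_FS|\le\delta,\qquad E_F(S')^2\le(7K)^{2J}e^{8n\rho^2}.$$

No dimension enters these bounds, and $F$ need not be absolutely continuous with respect to $F_0$. When $\rho=t/\sqrt n$, the bounds do not depend on $n$.

### 2.2. Asymptotic price

The following problem turns out to be extremal.

**EXAMPLE 1** (A hidden polynomial). For each $k\ge1$ choose a prime $\ell_k>2k$. Let $p$ be a polynomial of degree $k-1$ modulo $\ell_k$, with leading coefficient $s\in\{-1,1\}$. Let $Q_{k,p}$ be the law of $(k,U,p(U))$, where $U$ is uniform modulo $\ell_k$. Add a point $*$ to the sample space. The family consists of all
$$F=(1-\lambda)\delta_*+\lambda Q_{k,p},\qquad0\le\lambda\le1.$$
Put $T(F)=s(\lambda/k)^\alpha$ and $F_0=\delta_*$.

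**THEOREM 2.** *Let $0<\alpha<1/2$ and $t>0$.*

(a) *Every problem with exponent $\alpha$ at $F_0$ satisfies $V_t(K)\le\exp(CK\log K)$ for large $K$.*

(b) *Example 1 has exponent $\alpha$ at $F_0$, and satisfies $V_t(K)\ge\exp(cK\log K)$ for large $K$.*

(c) *In Example 1, every estimator with finite expectations has maximum absolute bias at least $(n+1)^{-\alpha}$ over $\mathbf F$. Hence $V_\infty(K)=\infty$ for all $K>1$.*

Theorem 2 of [14] excludes estimators that are both locally asymptotically unbiased and locally asymptotically informative. Both notions are defined there through truncated moments. One might hope that in sufficiently bad problems unbiasedness alone is impossible. This never happens in a problem with exponent $\alpha$, if randomization is allowed.

**COROLLARY 1.** *In every problem with exponent $\alpha$ at $F_0$, and for every $t>0$, there are randomized estimators $T_n$ such that $n^\alpha(T_n-T(F))$ is bounded in probability, uniformly in $n$ and $F\in\mathbf F$, and*
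$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{F\in\mathbf B_n}\big|E_F\,l_M\big(n^\alpha(T_n-T(F))\big)\big|=0.$$

## 3. Problems with separated level sets

In Example 1, mixtures of distributions with different values of $T$ can coincide. We now exclude this.

**DEFINITION 3.1** (Separated level sets). The problem has *separated level sets of exponent $\alpha$* if $\mathbf F$ is dominated and there is a constant $A_1$ with the following property. For all $a\in\mathbf R$ and $\varepsilon>0$, the convex hulls of
$$\{F\in\mathbf F:T(F)\le a\}\quad\text{and}\quad\{F\in\mathbf F:T(F)>a+A_1\varepsilon^{2\alpha}\}$$
are at Hellinger distance at least $\varepsilon$, whenever both are nonempty.

If all sets $\{T\le a\}$ and $\{T>a\}$ are convex, the separation property is just $|T(F)-T(G)|\le A_1H(F,G)^{2\alpha}$. This is the situation for linear functionals and quantiles on convex families, and for the mode on a convex family of strictly concave densities.

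**THEOREM 3.** *Suppose the level sets are separated, with exponent $0<\alpha<1/2$. Then (2.1) holds, and so do the following statements.*

(a) *For every $F_0\in\mathbf F$ and $t>0$, $V_t(K)\le\exp(C\sqrt K\log K)$ for large $K$.*

(b) *There is an absolute constant $C_0$ such that, for $n\ge2$ and $1\le K\le n$, some estimator satisfies*
$$|E_FT_n-T(F)|\le C_0A_1(Kn)^{-\alpha},\qquad E_F(T_n-T(F))^2\le C_0A_1^2e^Kn^{-2\alpha}$$
*for all $F\in\mathbf F$. In particular, $V_\infty(K)\le e^{CK}$.*

The dimension of $\mathbf F$ is unrestricted here. Nevertheless, the worst case already occurs on a sample space with two points.

**EXAMPLE 2** (A binomial cusp). Let $F_\theta\{\pm1\}=(1\pm\theta)/2$ for $|\theta|\le1$, and let $T(F_\theta)=\operatorname{sign}(\theta)|\theta|^{2\alpha}$. The level sets are convex, $|\theta-\theta'|\le2H(F_\theta,F_{\theta'})$, and $H(F_\theta,F_0)\sim|\theta|/2$. So the level sets are separated, and the problem has exponent $\alpha$ at $F_0$.

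**THEOREM 4.** *In Example 2, for every $t>0$ and as $K\to\infty$,*
$$\log V_t(K)\asymp\sqrt K\log K,\qquad\log V_\infty(K)\asymp K.$$

**NOTE.** With $K=n$, Theorem 3(b) gives bias $O(n^{-2\alpha})$, the square of the rate in (2.1). This cannot be improved in Example 2, where every expectation is a polynomial of degree at most $n$ in $\theta$; see (5.7).

## 4. Discussion

Our estimators serve to limit what any nonexistence theorem can assert. Their variances are too large for them to be recommended in practice. We have not determined the constants in the exponents.

### 4.1. Two familiar singular problems

The price is also much larger than polynomial in two problems mentioned in [14].

**EXAMPLE 3** (Normal mixture). Let $F_\mu=\frac12N(\mu,1)+\frac12N(-\mu,1)$ for $0\le\mu\le1$, and let $T(F_\mu)=\mu$. The exponent at $\mu=0$ is $\alpha=1/4$.

**EXAMPLE 4** (Mode). Let $\mathbf F$ consist of the densities on $[-1,1]$ with Lipschitz derivative and $-1\le f''\le-1/4$ almost everywhere. Let $T$ be the mode, and let $F_0$ have density $f_0(y)=7/12-y^2/4$. The exponent is $\alpha=1/5$.

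**THEOREM 5.** *Let $t>0$ and $K\to\infty$. In Example 3,*
$$\log V_t(K)\asymp K^{1/4}\log K,\qquad\log V_\infty(K)\asymp K^{1/3}.$$
*In Example 4, $\log V_t(K)\asymp K^{1/5}\log K$.*

Thus, in both problems, reducing the local bias to a fraction $\delta$ of the rate costs a factor whose logarithm has order $\delta^{-1}\log(1/\delta)$. The bound in Note 2 gives only the factors $\delta^{-2}$ and $\delta^{-3}$.

### 4.2. Relation to earlier work

Doss and Sethuraman [6], Pfanzagl [16] and Hirano and Porter [9] give other conditions under which removing bias is impossible or makes the variance diverge. Low [15] found the exact trade-off for linear functionals over convex classes in Gaussian models. Derumigny and Schmidt-Hieber [3] give general inequalities for lower bounds and apply them to several models. I know of no earlier upper bound on the price that holds in every problem with an attainable rate, nor of a determination of the worst case.

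Unbiased estimation of an approximating polynomial, with lower bounds from approximation theory, is due in Gaussian models to Lepski, Nemirovski and Spokoiny [13] and Cai and Low [2]. Theorems 4 and 5 are applications of that method. The closest predecessor of Theorem 3(b) is the work of Vinayak, Kong, Valiant and Kakade [19]. For Lipschitz functions of a binomial parameter, they obtain bias $O(1/k)$ with estimators bounded by $e^{k^2/n}$ times a polynomial factor. The global lower bound in Theorem 4 parallels theirs. Hao, Orlitsky, Suresh and Wu [8] imitate a larger sample for additive functionals of discrete distributions.

Several tools are borrowed. Theorem 1 starts from Hoeffding's decomposition [10]. Example 1 is built on Shamir's secret sharing scheme [18]. Corollary 1 uses a randomized telescoping sum as in Rhee and Glynn [17]. Theorem 3 uses Le Cam's tests between convex sets [12] and the search of Donoho and Liu [5].

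The square root in Theorem 3(a) is inspired by quantum computation. Belovs [1] showed that a quantum algorithm distinguishes two distributions with $O(1/H)$ queries, and the operator in Lemma 2 is a small-angle version of that of Kothari and O'Donnell [11]. Wada, Kato, Harada and Yamamoto [20] simulate related evolutions from copies of a quantum state by means of signed weights. Our construction uses ordinary observations, and the proof needs no quantum theory.

## 5. Proofs

Write $Fg=\int g\,dF$. For complex $z$ put $F_z=F_0+z(F-F_0)$, and let $G=F_{1/2}$. If $f,f_0$ are densities and $u=(f-f_0)/(f+f_0)$, then
$$dF_z=(1+(2z-1)u)\,dG,\qquad Gu=0,\qquad Gu^2\le H^2(F,F_0).\tag{5.1}$$
The last inequality follows from $(\sqrt f+\sqrt{f_0})^2\le2(f+f_0)$.

**LEMMA 1.** *Let $N=Kn$ with $K$ an integer. Let $S$ be a bounded statistic of $N$ observations with $E_PS^2\le1$ for every probability measure $P$. For $1\le J\le n$ there is a statistic $S'$ of $n$ observations such that, for every probability measure $F$,*
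$$|E_FS'-E_FS|\le2^{-J}\max_{|z|=2}\Big|\int S\,dF_z^N\Big|,\qquad E_F(S')^2\le(7K)^{2J}e^{8nH^2(F,F_0)}.$$

**PROOF.** We may symmetrize $S$. Define
$$h_j(x_1,\dots,x_j)=\int S\ d\Big[\bigotimes_{i\le j}(\delta_{x_i}-F_0)\otimes F_0^{N-j}\Big],\qquad U_{m,j}=\sum_{I\subset\{1,\dots,m\},\,|I|=j}h_j(X_I),$$
and
$$S'=\sum_{j=0}^J\binom Nj\binom nj^{-1}U_{n,j}.$$
The coefficient of $z^j$ in $\int S\,dF_z^N$ is $\binom NjE_Fh_j$. Hence $E_FS'$ is the Taylor polynomial of degree $J$, evaluated at $z=1$. Cauchy's estimate gives the first assertion. The second takes two steps.

*Step 1.* We show that, for every probability measure $F$ and with $H=H(F,F_0)$,
$$E_FU_{N,j}^2\le4^je^{8NH^2}.\tag{5.2}$$
Let $R_zg=F_0g+z(g-F_0g)$, where $|z|=1/2$. Put $a=|Gg|$ and $v^2=\operatorname{Var}_Gg$. By (5.1), $|F_zg|\le a+2Hv$. Since $F\le2G$, we have $\operatorname{Var}_Fg\le2v^2$. Therefore
$$\|R_zg\|^2_{L^2(F)}=|F_zg|^2+\tfrac14\operatorname{Var}_Fg\le(a+2Hv)^2+\tfrac12v^2\le(1+8H^2)(a^2+v^2).$$
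So $R_z:L^2(G)\to L^2(F)$ has squared norm at most $1+8H^2$. Norms of Hilbert space operators multiply under tensor products, and $R_z^{\otimes N}S=\sum_jz^jU_{N,j}$. Parseval's identity on $|z|=1/2$ now gives (5.2).

*Step 2.* We pass from $N$ to $n$ observations by diluting $F$. Let $P=F_0+(F-F_0)/K$. Then $F\le KP$, and $H^2(P,F_0)\le H^2/K$ by convexity. For $0\le l\le j$ put
$$\gamma_l(F)=\int\Big(\int h_j\,dF^{j-l}\Big)^2dF^l.$$
The kernel $h_j$ integrates to zero against $F_0$ in each argument. Thus $\int h_j\,dF^{j-l}=K^{j-l}\int h_j\,dP^{j-l}$, and $\gamma_l(F)\le K^{2j-l}\gamma_l(P)$.

Counting pairs of index sets with overlap $l$ gives
$$E_FU_{n,j}^2=\sum_{l=0}^j\frac{(n)_{2j-l}}{l!\,((j-l)!)^2}\,\gamma_l(F),$$
where $(n)_r$ is the falling factorial. Since $(n)_rK^r\le(N)_r$, it follows from (5.2), applied to $P$, that
$$E_FU_{n,j}^2\le E_PU_{N,j}^2\le4^je^{8nH^2}.$$
Finally, $\binom Nj/\binom nj\le(eK)^j$ and $\sum_{j\le J}(2eK)^j\le(7K)^J$. Minkowski's inequality finishes the proof. □

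**PROOF OF THEOREM 1.** By (5.1) and Cauchy–Schwarz, for $|z|=2$,
$$\Big|\int S\,dF_z^N\Big|\le(1+25\rho^2)^{N/2}\le e^{13N\rho^2}.$$
Our choice of $J$ makes $2^{-J}e^{13N\rho^2}\le\delta$. Apply Lemma 1. □

**PROOF OF THEOREM 2.** (a) For large $n$ we have $|T(F)-T(F_0)|\le M_n:=C_1n^{-\alpha}$ on $\mathbf B_n$, with a constant $C_1\ge1$. Put
$$K'=\lceil(2A)^{1/\alpha}K\rceil,\qquad N=K'n,\qquad S=l_{M_n}(T_N^0-T(F_0))/M_n.$$
Truncation does not increase the error on $\mathbf B_n$. Hence $T(F_0)+M_nS$ has bias at most $(Kn)^{-\alpha}/2$ there.

Apply Theorem 1 with $K'$, $\rho=t/\sqrt n$ and $\delta=K^{-\alpha}/(2C_1)$. Here $J\le CK$ does not depend on $n$. The estimator $T(F_0)+M_nS'$ satisfies (2.2) and has risk at most $n^{-2\alpha}\exp(CK\log K)$ on $\mathbf B_n$.

(b) We first verify the exponent. Since $H^2(F,F_0)=2-2\sqrt{1-\lambda}\in[\lambda,2\lambda]$, we have $b(\varepsilon)\sim\varepsilon^{2\alpha}$.

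Let $D$ count the observations different from $*$. If these contain $k$ distinct values of $U$, interpolation reveals $s$, and we estimate $T$ by $s(D/nk)^\alpha$. Otherwise we estimate it by $0$. By Jensen's inequality, the first case contributes at most
$$E\big|\sqrt{D/n}-\sqrt\lambda\big|^{4\alpha}\le n^{-2\alpha}$$
to the risk.

Until $k$ distinct values have appeared, each observation supplies a new one with probability at least $\lambda/2$. So the second case has probability at most $P(\operatorname{Bin}(n,\lambda/2)<k)$. By Chebyshev's inequality this is at most $\min\{1,8k/(n\lambda)\}\le(8k/(n\lambda))^{2\alpha}$. Its contribution is therefore at most $(8/n)^{2\alpha}$, and (2.1) holds with $A=3$.

For the lower bound, fix $k$ and $\lambda$. Let $M_s$ be the law of the sample when the $k-1$ lower coefficients of $p$ are drawn independently and uniformly. The values of $p$ at any $k-1$ distinct points are then independent and uniform, whatever $s$ is. Consequently,
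$$M_1\text{ and }M_{-1}\text{ coincide on }\{D<k\}.\tag{5.3}$$

Take $\lambda=t^2/(2n)$ and $k=\lfloor2^{-1-1/\alpha}t^2K\rfloor$. All distributions involved belong to $\mathbf B_n$, and $(\lambda/k)^\alpha\ge2(Kn)^{-\alpha}$. Let $\sigma^2$ be the maximum of $E_FT_n^2$ over them. By (2.2), (5.3) and Cauchy–Schwarz,
$$2(Kn)^{-\alpha}\le\int T_n\,d(M_1-M_{-1})\le2\sigma P(D\ge k)^{1/2}\le2\sigma\Big(\frac{(t^2/2)^k}{k!}\Big)^{1/2}.$$
Thus $n^\alpha\sigma\ge\exp(cK\log K)$. Since $n^\alpha|T|$ is bounded on $\mathbf B_n$, (b) follows.

(c) Take $\lambda=1$ and $k=n+1$ in (5.3). Then $M_1=M_{-1}$, while the corresponding values of $T$ are $\pm(n+1)^{-\alpha}$. □

**PROOF OF COROLLARY 1.** Put $W_0=n^\alpha(T_n^0-T(F))$. For each $i\ge1$ and all large $n$, Theorem 2(a) supplies $T_n^i$ with bias at most $2^{-i}n^{-\alpha}$ and risk at most $v_in^{-2\alpha}$ on $\mathbf B_n$, where $v_i<\infty$.

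Choose increasing constants $a_i$ so large that $Y_i=l_{a_i}(n^\alpha(T_n^i-T_n^0))$ satisfies $|E_F(W_0+Y_i)|\le2^{1-i}$ on $\mathbf B_n$. Set $Y_0=0$. Let $i(n)\to\infty$ so slowly that these bounds hold for all $i\le i(n)$.

By randomization, construct $D_i\in\{-2a_i,2a_i\}$ with conditional mean $Y_i-Y_{i-1}$ given the data. Then $|E_FD_i|\le C2^{-i}$ on $\mathbf B_n$. Draw $I$ independently with $P(I=i)=2^{-i}$, and put
$$Z=2^ID_I\mathbf 1\{I\le i(n)\},\qquad T_n=T_n^0+n^{-\alpha}Z.$$
The bound $|Z|\le2^{I+1}a_I$ and (2.1) give boundedness in probability. Moreover,
$$E_Fl_M(Z)=\sum_{i\le i(n)}\min\Big\{1,\frac M{2^{i+1}a_i}\Big\}E_FD_i.$$
As $M\to\infty$, this differs from $E_FY_{i(n)}$ by a quantity tending to zero uniformly in $n$ and $F\in\mathbf B_n$. Also $E_F(W_0+Y_{i(n)})\to0$ uniformly on $\mathbf B_n$. Finally,
$$|l_M(W_0+Z)-l_M(Z)-W_0|\le2|W_0|\,\mathbf 1\{|W_0|+|Z|>M\}.$$
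By Cauchy–Schwarz, the expectation of the right side tends to zero uniformly as $M\to\infty$. □

The proof of Theorem 3 uses hypothetical coins whose probabilities depend sharply on $F$. We define them, simulate them from data with signed weights, and then use them to search for $T(F)$.

Fix $0<\kappa\le1$ and put $\eta=2\arcsin(\kappa/2)$, so that $|1-e^{-i\eta}|=\kappa$. A *coin* is a pair $(\psi,s)$, with $\psi$ real and measurable, $|\psi|\le1$ and $s\ge1$. Set
$$m=\Big\lceil\frac{100\sqrt s}\kappa\Big\rceil,\qquad y=e^{i\eta/2}\frac{s\psi}{m\kappa},\qquad D=\frac{1+y}{1+\bar y}.$$
For a complex measure $\nu$ of total mass one, define
$$U_\nu g=D\,[e^{-i\eta}g+(1-e^{-i\eta})\,\nu g],\qquad\Lambda(\nu)=\nu(U_\nu^m1).$$
If $F$ is a probability measure, $U_F$ is unitary on $L^2(F)$. Indeed, it rotates the component orthogonal to the constants and then multiplies by a function of modulus one. Thus $\beta(F)=\frac12\operatorname{Im}\Lambda(F)$ lies in $[-\frac12,\frac12]$. A *toss* of the coin gives $\pm1$ with probabilities $(1\pm\beta(F))/2$.

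**LEMMA 2.** *If $s|F\psi|\le1$ and $sF\psi^2\le2$, then $|2\beta(F)-\sin(sF\psi)|\le1/20$.*

**PROOF.** Work in $L^2(F)$, with $U=U_F$. We have $\|y\|\le\sqrt2/100$. Put $\theta=sF\psi/m$ and $g=1+y$. Substitution gives
$$Ug=D(1+\bar y+i\theta)=g+i\theta U1=g+i\theta(Ug-Uy).$$
With $\zeta=(1-i\theta)^{-1}$, this implies $\|Ug-\zeta g\|\le|\theta|\|y\|$. Since $|\zeta|\le1$ and $m|\theta|\le1$, iteration gives $\|U^mg-\zeta^mg\|\le\|y\|$. Hence $|\Lambda(F)-\zeta^m|\le3\|y\|$. Also $|\zeta^m-e^{im\theta}|\le m\theta^2/2\le1/200$. The two errors sum to less than $1/20$. □

A *tree* is a finite binary decision tree with a coin at each internal node and a real output at each leaf. Its *cost* is the largest sum of $\sqrt s$ along a path. Let $Q_F$ be the law of its output under independent tosses.

**LEMMA 3.** *Consider a tree of cost at most $\tau$, and let $n\ge202\tau/\kappa$. From $n$ observations and auxiliary randomization one can construct a bounded pair $(\hat\theta,W)$ such that, for every probability measure $F$ and every function $\phi$,*
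$$E_F[W\phi(\hat\theta)]=Q_F\phi,\qquad E_FW^2\le e^{n\kappa^2}.$$
*If $|\phi|\le1$, the function $z\mapsto Q_{F_z}\phi$ on $[0,1]$ is a polynomial whose complex extension is bounded by $\exp\{102\tau|2z-1|H(F,F_0)\}$.*

**PROOF.** We simulate one coin with $2m$ observations. Define random functions $g_0=1$ and $g_j=U_{\delta_{X_j}}g_{j-1}$ for $j\le m$, and put
$$Z=\frac1m\sum_{j=m+1}^{2m}g_m(X_j).$$
Given the past, $g_j$ has mean $U_Fg_{j-1}$. Its variance as an element of $L^2(F)$ is $\kappa^2\operatorname{Var}_Fg_{j-1}$. By unitarity, $E\|g_m\|^2\le(1+\kappa^2)^m$ and $\|Eg_m\|=1$. Therefore $EZ=\Lambda(F)$, and since $m\kappa\ge1$,
$$E|Z-\Lambda(F)|^2\le(1+\kappa^2)^m(1+1/m)-1\le e^{2m\kappa^2}-1.$$

Put $Y=\frac12\operatorname{Im}Z$ and $w=\max(1,|Y|)$. Draw $\xi=\pm1$ with probabilities $|1\pm Y|/(2w)$, and give it the weight $W=w\operatorname{sign}(1+\xi Y)$. With $\beta=\beta(F)$,
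$$E[W\mathbf 1\{\xi=\pm1\}]=(1\pm\beta)/2.$$
The identity $(Y-\beta)^2-(1-\beta^2)(Y^2-1)=(1-\beta Y)^2$ shows that $W^2\le1+\frac43(Y-\beta)^2$. Thus $EW^2\le e^{2m\kappa^2}$.

Now descend the tree, using fresh observations at each node and multiplying the weights. Since $2m\le202\sqrt s/\kappa$, no path uses more than $n$ observations. Induction on the depth proves the first assertion.

For the second, put $d=|2z-1|H(F,F_0)$. By (5.1), the functional $F_z-G$ has norm at most $d$ on $L^2(G)$, and $\|U_{F_z}-U_G\|\le\kappa d$. Hence
$$|\Lambda(F_z)-\Lambda(G)|\le(1+d)(1+\kappa d)^m-1\le e^{102\sqrt s\,d}-1.$$
The polynomial extension of $\beta(F_z)$ is $\beta_z=[\Lambda(F_z)-\overline{\Lambda(F_{\bar z})}]/(4i)$. It follows that
$$\tfrac12|1+\beta_z|+\tfrac12|1-\beta_z|\le1+|\beta_z-\beta(G)|\le e^{102\sqrt s\,d}.$$
Induction on the depth again finishes the proof. □

**LEMMA 4.** *Suppose the level sets are separated, with exponent $0<\alpha<1/2$. For every $\kappa\in(0,1]$ and $\tau>0$ there is a tree of cost at most $\tau$ with*
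$$\sup_{F\in\mathbf F}\int(\theta-T(F))^2\,Q_F(d\theta)\le CA_1^2\tau^{-4\alpha}.$$
*Moreover, (2.1) holds with $A=CA_1$. The constants are absolute.*

**PROOF.** *A separating function.* Let $\mathbf A,\mathbf A'$ be nonempty dominated convex sets at distance at least $\varepsilon$, where $0<\varepsilon\le1$. We claim that some $\psi$ with $|\psi|\le1$ satisfies
$$-P\psi-\tfrac12P\psi^2\ge\varepsilon^2/4\quad(P\in\mathbf A),\qquad P'\psi-\tfrac12P'\psi^2\ge\varepsilon^2/4\quad(P'\in\mathbf A').\tag{5.4}$$
Combine the two left sides with weights $\lambda$ and $1-\lambda$. The result is linear in $(\lambda P,(1-\lambda)P')$, which ranges over a convex set. It is concave and weak* upper semicontinuous in $\psi$, which ranges over the weak* compact unit ball of $L^\infty$. Under these conditions the minimax theorem [7] allows us to exchange the maximum over $\psi$ with the infimum.

Let $p,p'$ be the densities of $\lambda P$ and $(1-\lambda)P'$. Pointwise maximization over $\psi$ gives
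$$\frac12\int\frac{(p-p')^2}{p+p'}\ge\frac12\int(\sqrt p-\sqrt{p'})^2\ge\frac14H^2(P,P'),$$
where the last step uses $2\sqrt{\lambda(1-\lambda)}\le1$. This proves (5.4).

*A test of cost $Cr/\varepsilon$ and error at most $2^{-r}$, for $r\ge1$.* Let $F\in\mathbf A\cup\mathbf A'$ and $\mu=F\psi$. By (5.4), the sign of $\mu$ identifies the set, $|\mu|\ge\varepsilon^2/4$, and $F\psi^2\le2|\mu|$.

Let $I=\lceil\log_2(2/\varepsilon^2)\rceil$. For $i=0,\dots,I$, toss the coin $(\psi,2^i)$ a total of $\lceil C(r+I-i)\rceil$ times. Stop at the first stage at which twice the average exceeds $1/4$ in absolute value, and report its sign. If there is no such stage, answer arbitrarily.

Let $i_*\le I$ be the first index with $2^{i_*}|\mu|\ge1/2$. Lemma 2 applies for all $i\le i_*$. By Hoeffding's inequality and a union bound, with probability at least $1-2^{-r}$ twice the average is within $1/5$ of $\sin(2^i\mu)$ at all these stages. Since $\sin(1/2)>1/4+1/5$, the test then stops by stage $i_*$, with the correct sign. Its cost is at most $C\sum_{i\le I}(r+I-i)2^{i/2}\le Cr/\varepsilon$.

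There is also an ordinary test with the same error and $Cr/\varepsilon^2$ observations. It reports the sign of $\sum\psi(X_j)$. Markov's inequality applies because (5.4) gives $Pe^{\psi/2}\le1-\varepsilon^2/8$ and $P'e^{-\psi/2}\le1-\varepsilon^2/8$.

*The search.* Put $\omega_k=A_12^{-2\alpha k}$, so that $\omega_{k-1}\le2\omega_k$. Let $a_{-1}$ be any value of $T$. Definition 3.1 with $\varepsilon=2$ gives $|T(F)-a_{-1}|\le\omega_{-1}$.

For $k=0,\dots,k_*$, put $c_j=a_{k-1}+j\omega_k$. Test $\{T\le c_{-1}\}$ against $\{T>c_0\}$, and test $\{T\le c_0\}$ against $\{T>c_1\}$. Use $\varepsilon=2^{-k}$ and $r=3(k_*-k+1)$. If a hypothesis is empty, choose the other without data.

Set $a_k=c_{-1}$ if the first test chooses its lower set. Otherwise set $a_k=c_1$ if the second test chooses its upper set. In the remaining case set $a_k=c_0$.

Say that a test errs if $F$ lies in the set it rejects. Without errors, induction gives $|a_k-T(F)|\le\omega_k$. A first error at stage $k$ has probability at most $2\cdot8^{-(k_*-k+1)}$. In that event the final error is at most
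$$\omega_{k-1}+\sum_{j=k}^{k_*}\omega_j\le4\cdot2^{k_*-k}\omega_{k_*}.$$
So the mean squared error of $a_{k_*}$ is at most $9\omega_{k_*}^2$.

The total cost is at most $C2^{k_*}$. With ordinary tests, the sample size is at most $C4^{k_*}$. Take the largest $k_*$ that these bounds allow, or $k_*=-1$ if there is none. □

**PROOF OF THEOREM 3.** Lemma 4 gives (2.1).

(a) On $\mathbf B_n$ we have $|T(F)-T(F_0)|\le M_n:=A_1t^{2\alpha}n^{-\alpha}$. Take $N=K'n$, $\kappa=N^{-1/2}$ and $\tau=\sqrt N/202$. Choose the integer $K'\asymp K$ so that the tree of Lemma 4 has mean absolute error at most $(Kn)^{-\alpha}/2$.

Simulate this tree with $N$ observations. Let $S$ be the conditional expectation, given the data, of
$$W\,l_{M_n}(\hat\theta-T(F_0))/(2M_n).$$
The estimator $T(F_0)+2M_nS$ has bias at most $(Kn)^{-\alpha}/2$ on $\mathbf B_n$. By Lemma 3, $E_PS^2\le e/4<1$ for every probability measure $P$, and
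$$\max_{|z|=2}\Big|\int S\,dF_z^N\Big|\le e^{3t\sqrt{K'}}\qquad(F\in\mathbf B_n).$$
Apply Lemma 1 with $J=\lceil C\sqrt K\rceil$ and $C$ large. Then $T(F_0)+2M_nS'$ satisfies (2.2) and has risk at most $n^{-2\alpha}\exp(C\sqrt K\log K)$ on $\mathbf B_n$.

(b) Take $\kappa^2=K/n$ and $\tau=\kappa\lfloor n/2\rfloor/202\ge\sqrt{Kn}/606$. Simulate the tree of Lemma 4 with $\lfloor n/2\rfloor$ observations. Compute the ordinary estimator $\tilde T$ of Lemma 4 from the others. Set
$$T_n=\tilde T+W\,l_M(\hat\theta-\tilde T),\qquad M=A_1\sqrt K\,n^{-\alpha}.$$
For any $\theta$,
$$|\tilde T+l_M(\theta-\tilde T)-T(F)|\le|\theta-T(F)|+(|\tilde T-T(F)|-M)_+.$$
Condition on $\tilde T$, apply Lemma 3, and use $(x-M)_+\le x^2/M$. The absolute bias is at most
$$CA_1\tau^{-2\alpha}+CA_1K^{-1/2}n^{-\alpha}\le C_0A_1(Kn)^{-\alpha}.$$
The risk is at most $CA_1^2n^{-2\alpha}+2M^2e^{K/2}\le C_0A_1^2e^Kn^{-2\alpha}$. Replacing $K$ by a constant multiple gives the bound on $V_\infty$. □

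The remaining proofs use classical facts about polynomials [4]. Let $\mathcal E_k(g)$ be the uniform distance on $[-1,1]$ from $g$ to the polynomials of degree at most $k$. Then $\mathcal E_k(|x|)\asymp1/k$, and the corresponding $L^1$ distance for $\operatorname{sign}x$ is $O(1/k)$. A polynomial $P$ of degree at most $k$ satisfies
$$|P'(x)|\le\frac{k\|P\|_{[-1,1]}}{\sqrt{1-x^2}},\qquad\|P^{(j)}\|_{[0,1]}\le\frac{(2k^2)^j}{j!}\|P\|_{[0,1]}\tag{5.5}$$
by the inequalities of Bernstein and Markov. Its coefficients are bounded by $C^k\int_0^1|P|$.

**PROOF OF THEOREM 4.** The upper bounds follow from Theorem 3.

Consider any segment of probability measures $dP_x=(1+xu)\,dP_0$, $|x|\le1$, with $P_0u^2=\chi^2$. Let $T_n$ have absolute bias at most $\Delta$ on the segment and variance $\sigma^2$ under $P_0$. The coefficient of $x^j$ in $E_{P_x}T_n$, for $j\ge1$, is the covariance of $T_n$ with $\sum_{|I|=j}\prod_{i\in I}u(X_i)$. It is therefore at most $\sigma(n\chi^2)^{j/2}/\sqrt{j!}$ in absolute value. Summing over $j>k$ gives
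$$\mathcal E_k(x\mapsto T(P_x))\le\Delta+\sigma(en\chi^2/k)^{k/2}\qquad(k\ge4n\chi^2).\tag{5.6}$$

Next, for $0<q<1$,
$$\mathcal E_k(\operatorname{sign}(x)|x|^q)\ge c_qk^{-q}.\tag{5.7}$$
Indeed, if $P$ has uniform error $E$, then $|P(x)-2^qP(x/2)|\le3E$. By (5.5), $|P'(x)-2^{q-1}P'(x/2)|\le4kE$ for $|x|\le1/2$. Hence $|P'|\le4kE/(1-2^{q-1})$ on that interval. Comparing the values at $0$ and $1/(2k)$ proves (5.7).

In Example 2, take the segment $\theta=wx$, for which $\chi=w$. We obtain
$$c(w/k)^{2\alpha}\le(Kn)^{-\alpha}+\sigma(enw^2/k)^{k/2}.$$
For the local price take $w=t/\sqrt n$ and $k=\lfloor c'\sqrt K\rfloor$. For the global price take $w^2=k/(4n)$ and $k=\lfloor c'K\rfloor$. If $c'$ is small, the left side is at least $2(Kn)^{-\alpha}$ in both cases. Solving for $\sigma$ gives the lower bounds. □

**PROOF OF THEOREM 5.** We shall twice use a block estimator. Suppose a quantity $v$ has an unbiased estimator from $\lfloor n/k\rfloor$ observations with second moment at most $Ck^4$. Let $P$ have degree at most $k$, with $\int_0^1|P|\le C$. Multiplying estimators from disjoint blocks gives an unbiased estimator of $P(v)$ with second moment at most $\exp(Ck\log k)$.

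*Normal mixture.* We have $b(\varepsilon)\asymp\varepsilon^{1/2}$ by Example 3 of [14]. The variable $Y=X^2-1$ has mean $\mu^2$ and variance at most $6$, so $(\bar Y_+)^{1/2}$ satisfies (2.1).

The likelihood ratio $L_z(X)=e^{-z^2/2}\cosh(zX)$ satisfies $E_0|L_z|^2=\cosh|z|^2$ for complex $z$. In particular, $\mathbf B_n$ contains $\{\mu\le cn^{-1/4}\}$. By the order of $b$, it is contained in $\{\mu\le Cn^{-1/4}\}$.

If $\sigma^2=E_0T_n^2<\infty$, then $E_\mu T_n$ extends to an even entire function bounded by $\sigma e^{n|z|^4/4}$. Suppose the absolute bias is at most $(Kn)^{-1/4}$ on $[0,w]$. Cauchy's estimate on $|z|=(k/n)^{1/4}$, together with $\mathcal E_k(|x|)\ge c/k$, gives
$$cw/k\le(Kn)^{-1/4}+\sigma(enw^4/k)^{k/4}\qquad(k\ge16nw^4).$$
The local lower bound follows with $w=cn^{-1/4}$ and $k=\lfloor c'K^{1/4}\rfloor$. The global one follows with $w^4=k/(16n)$ and $k=\lfloor c'K^{1/3}\rfloor$.

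For the upper bounds, let $P_k$ have degree at most $k$ and approximate $\sqrt v$ within $C/k$ on $[0,1]$. Locally, take $w=Cn^{-1/4}$ and $k=\lceil CK^{1/4}\rceil$, and estimate $wP_k(\mu^2/w^2)$ by the block estimator. Each block mean of $Y/w^2$ has second moment at most $Ck$, as required.

Globally, take $d$ to be a power of two of order $(Kn)^{1/4}$, large enough that $|P_d(\mu^2)-\mu|\le(Kn)^{-1/4}$. Applying (5.5) to the differences $P_{2^i}-P_{2^{i-1}}$ and summing gives
$$\|P_d^{(j)}\|_{[0,1]}\le Cd^{-1}(2d^2)^j/j!\qquad(j\ge1).$$
For $n\ge d$, estimate $P_d(\mu^2)$ by replacing each power $(\mu^2)^j$ with the average product of $j$ distinct $Y_i$. Expansion in the centered variables $Y_i-\mu^2$ shows that the variance is
$$\sum_{j=1}^d\Big(\frac{P_d^{(j)}(\mu^2)}{j!}\Big)^2\frac{(\operatorname{Var}Y)^j}{\binom nj}\le\frac C{d^2}\sum_{j\ge1}\frac{(Cd^4/n)^j}{(j!)^3}\le n^{-1/2}\exp(CK^{1/3}).$$

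*Mode.* Densities in $\mathbf F$ are bounded by $1$, so $\|f-g\|_2\le2H(F,G)$. If $|f'-g'|$ equals $p$ at some point, it is at least $p/2$ on an interval of length $\min(p/2,1)$. Hence $\|f-g\|_2^2\ge cp^2\min(p,1)^3$, and
$$|T(F)-T(G)|\le4\|f'-g'\|_\infty\le CH(F,G)^{2/5}.\tag{5.8}$$
The level sets are convex, so (2.1) follows from Theorem 3. Put $R=n^{-1/5}$.

For the lower bound, choose compactly supported Lipschitz functions $g_0,g_1$ that equal $|v|$ and $1$, respectively, on $[-1,1]$ and satisfy $\int g_i=\int vg_i(v)\,dv=0$. Let $G_i$ be their compactly supported primitives. For a small fixed $\gamma>0$ and large $n$, the densities
$$p_x(y)=f_0(y)+\gamma R^2(G_0+xG_1)(y/R),\qquad|x|\le1,$$
form a segment in $\mathbf B_n$ with $n\chi^2\le C$. Their modes are
$$R\,\frac{\gamma x/2+\gamma^2|x|}{1/4-\gamma^2}.$$
Together with (5.8), this shows that $b(\varepsilon)\asymp\varepsilon^{2/5}$. The left side of (5.6) is at least $cR/k$, and the choice $k=\lfloor c'K^{1/5}\rfloor$ gives the lower bound.

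For the upper bound, use (5.8) to choose $L=CR$ with $|f'(y)+y/2|\le L/4$ on $\mathbf B_n$. The mode then lies in $[-L/2,L/2]$. Put $h=L/(2k)$ and, for $|y|\le L$,
$$d(y)=h^{-2}\{F[y,y+h]-F[y-h,y]\}.$$
This is a symmetric weighted average of $f'$ over $[y-h,y+h]$. So $|d|\le L$ and $d'\le-1/4$. The zero of $d$ is within $h$ of the mode and equals $\frac12\int_{-L}^L\operatorname{sign}d(y)\,dy$.

Choose $P$ of degree at most $k$ with $\int_{-1}^1|P-\operatorname{sign}|\le C/k$. A change of variables gives
$$\Big|\frac12\int_{-L}^LP(d(y)/L)\,dy-T(F)\Big|\le CR/k.$$
The empirical estimator of $d(y)/L$ from one block has second moment at most $1+Ck/(nh^3L^2)\le Ck^4$. Use the block estimator for each $y$, integrate over $y$, and take $k=\lceil CK^{1/5}\rceil$. The result satisfies (2.2). By Minkowski's inequality, its risk on $\mathbf B_n$ is at most $R^2\exp(CK^{1/5}\log K)$. □
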